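# MEMORYLESS GRADIENT COMPRESSION IN NON-SMOOTH NON-CONVEX OPTIMIZATION: TIGHT HIGH-DIMENSIONAL BOUNDS WITHOUT ORACLE NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With a compressor of quality $\omega$, a $(\delta,\epsilon)$-stationary point of a Lipschitz function can be found in $O(\omega^{-1}\epsilon^{-3}\delta^{-1})$ gradient queries. We ask how far this bound can be improved by methods that observe *exact* gradients but no function values. Normalize the Lipschitz constant and the initial gap to one. Suppose that $\epsilon\le\delta$, that $\delta\epsilon$ is below a constant, and that the dimension satisfies $d\gtrsim\epsilon^{-2}\log(1/\epsilon)$. First, we prove that every randomized algorithm needs $\Omega(d\epsilon^{-3}\delta^{-1})$ *probes*, where a probe returns one arbitrary bit or one exact linear measurement of a single gradient. Second, we deduce that a worker with $b$-bit messages and $s$ bits of private memory needs $\Omega((1+d/(b+s))\epsilon^{-3}\delta^{-1})$ queries. A memoryless sign-based method matches this when $s=O(b)$. Finally, we show that for $n\le d/b$ memoryless workers and an unrestricted downlink, the optimal number of rounds is $\Theta(d(nb)^{-1}\epsilon^{-3}\delta^{-1})$. The proof freezes gradient noise into the objective, on a landscape where doing so creates no easily found stationary point.

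## 1 INTRODUCTION

We consider the problem

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x),\tag{1}$$

where $f$ is Lipschitz, possibly non-convex, and has no prescribed smoothness. A server chooses query points, and a worker evaluates gradients there and reports them in compressed form. The goal is a $(\delta,\epsilon)$-stationary point (Zhang et al., 2020).

Without compression, the online-to-non-convex (O2NC) conversion needs $O(\epsilon^{-3}\delta^{-1})$ queries (Cutkosky et al., 2023). Anonymous (2026) combine it with error feedback and obtain $O(\omega^{-1}\epsilon^{-3}\delta^{-1})$ queries for any contractive compressor of quality $\omega$. For Rand-K, which keeps $\omega d$ coordinates, this amounts to $O(d\epsilon^{-3}\delta^{-1})$ transmitted numbers, as many as without compression.

Known lower bounds of this size rely on oracle noise (Zhang et al., 2026; Xia & Yuan, 2026). For noiseless oracles, the bounds we know of are $\Omega(\epsilon^{-3}\delta^{-1})$ gradients for zero-respecting algorithms (Kornowski, 2026) and $\Omega(d\epsilon^{-1}\delta^{-1})$ function values (Xia & Yuan, 2026). This leaves open *whether a few well-chosen bits of an exact gradient can do the work of the whole vector*.

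We show that they cannot, unless the worker stores information that it has not sent. Our lower bounds concern methods that see no function values. They hold for $\epsilon\le\delta$, small $\delta\epsilon$ and $d\gtrsim\epsilon^{-2}\log(1/\epsilon)$ (Assumption 3). In this regime every randomized algorithm must extract $\Omega(d\epsilon^{-3}\delta^{-1})$ bits or linear measurements from individual gradients.

Hence the factor $\omega^{-1}$ is optimal for Rand-K, and optimal up to a logarithm for Top-K, whenever the worker's private memory has $O(\omega d)$ bits. This class includes EF21 and recursive compression. It does not include a full error-feedback buffer. Conversely, a standard unbiased encoder attains the lower bound with no memory. With $d$ signs per message it needs $O(\epsilon^{-3}\delta^{-1})$ queries, a factor $d$ below the guarantee of Anonymous (2026) for the scaled sign.

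The proof imitates noise by rapid oscillations of the objective. The difficulty is that oscillations, unlike oracle noise, enter the Goldstein subdifferential and can make points stationary. We construct a landscape on which the region that needs masking always has a descent direction that the oscillations barely affect.

## 2 Related Work

Error feedback (Seide et al., 2014; Karimireddy et al., 2019) keeps the unsent part of past gradients in a private buffer. EF21 (Richtárik et al., 2021) and the recursive FCC procedure (Huang et al., 2022) instead compress the difference between the gradient and a vector that the server already knows. Huang et al. (2022) and Islamov et al. (2025) prove compression lower bounds for smooth non-convex and non-smooth convex problems, respectively. Those bounds allow worker memory but concern zero-respecting algorithms.

For memoryless $b$-bit encoders, Mayekar & Tyagi (2020) and Acharya et al. (2021) establish a slowdown of $d/b$ in stochastic convex optimization. Their hard instances use noisy gradients.

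For $(\delta,\epsilon)$-stationarity, Cutkosky et al. (2023) prove an $\Omega(\epsilon^{-3}\delta^{-1})$ bound with noisy gradients. Kornowski (2026) obtains the same rate with exact gradients for zero-respecting algorithms. With noisy function values, $\Omega(d\epsilon^{-3}\delta^{-1})$ is proved by Zhang et al. (2026) on balls and by Xia & Yuan (2026) on $\mathbb R^d$. The basic theorem of the latter work has the same range of initial gaps as ours. We are not aware of an earlier bound of this order for a noiseless oracle.

Appendix A credits the techniques that we borrow.

## 3 Technical Background

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\mathbb B(\mathbf x,\delta)$ is a closed ball. All sets and algorithms are Borel measurable. We write

$$N_0=G^2\Delta\,\epsilon^{-3}\delta^{-1}.$$

**Assumption 1** The function $f$ is continuously differentiable and $G$-Lipschitz, and $f(\mathbf 0)-\inf f\le\Delta$.

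No modulus of continuity is imposed on $\nabla f$. Differentiability makes the oracle unambiguous and only strengthens a lower bound.

**Assumption 2** The oracle returns the exact gradient $\nabla f(\mathbf x)$. It does not return function values.

**Definition 1** Let $\|\nabla f(\mathbf x)\|_\delta$ be the smallest norm of a vector in $\mathrm{conv}\{\nabla f(\mathbf x'):\mathbf x'\in\mathbb B(\mathbf x,\delta)\}$. The point $\mathbf x$ is $(\delta,\epsilon)$-stationary if $\|\nabla f(\mathbf x)\|_\delta\le\epsilon$.

**Lemma 1** (Cutkosky et al., 2023) *Under Assumption 1, given $N$ unbiased gradient estimates with second moment at most $\hat G^2$, O2NC with online gradient descent returns $\bar{\mathbf x}$ with*

$$\mathbb E\|\nabla f(\bar{\mathbf x})\|_\delta=O\left(\frac{\Delta}{\delta N}+\Big(\frac{\hat G^2\Delta}{\delta N}\Big)^{1/3}+\frac{\hat G}{\sqrt N}\right).$$

We measure information in a unit that covers both quantization and sparsification.

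**Definition 2** A *bit probe* of a vector $\mathbf g$ specifies a set and learns whether $\mathbf g$ belongs to it. A *linear probe* specifies $\mathbf a$ and learns the real number $\langle\mathbf a,\mathbf g\rangle$. A probe *at* $\mathbf x$ is a probe of $\nabla f(\mathbf x)$. Points and probes may be chosen adaptively and at random, and points may be revisited.

**Definition 3** In each round of a *$(b,s)$-method*, the server chooses a point. The worker sees the gradient there, its own $s$-bit buffer, and everything the server knows, including all random choices. It overwrites the buffer and sends a message that, given the old buffer and the server's knowledge, is determined by at most $b$ adaptive probes of this gradient. The server has unlimited memory and produces the output.

**Example.** A message of $b$ bits costs $b$ probes. With exact real entries, Rand-K costs $K$ probes and Top-K costs $K+\lceil\log_2\binom dK\rceil$. Subtracting a vector known to the server does not change these costs, so EF21 and FCC have $s=0$. A copy of the model is also free, since the server knows it.

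The lower bounds use the following regime, where $C$ is a sufficiently large absolute constant.

**Assumption 3** $C\delta\epsilon\le\Delta\le G^2\delta/\epsilon$ and $d\ge C(G/\epsilon)^2\log(G/\epsilon)$.

## 4 Main Results

We first state the lower bound on probes, then apply it to compressors, and finally give a matching method. The proofs are in Appendix C.

### 4.1 A Lower Bound with Exact Gradients

The hard function hides $T\asymp\Delta/(\delta\epsilon)$ directions $\mathbf v_1,\dots,\mathbf v_T$ in a common workspace of dimension at least $d/2$. Once a query is aligned with $\mathbf v_{k-1}$, its gradient contains a signal of order $\epsilon\mathbf v_k$. Under isotropic noise of norm $\Theta(G)$, learning this signal takes $\Omega(dG^2/\epsilon^2)$ probes.

To dispense with the noisy oracle, we divide space into tiny cubes and add an independent low-amplitude wave to each. Distinct queries then see independent perturbations of the gradient. However, a $\delta$-ball meets so many cubes that these perturbations can cancel a gradient in almost any direction. We can protect the directions $\mathbf v_j$, but not the radial directions that keep distant points from being stationary.

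We therefore place waves only where the gradient could reveal an undiscovered direction. The landscape has a slope along a protected direction throughout this region, at every distance from the origin. Radial slopes in the workspace are needed only outside it.

**Theorem 1** *There is an absolute constant $c>0$ such that the following holds under Assumptions 2 and 3. For every randomized algorithm that makes at most $c\,dN_0$ probes, there is a $C^\infty$ function satisfying Assumption 1 on which the output is $(\delta,\epsilon)$-stationary with probability at most $1/3$.*

**Remark 1** In particular, $\Omega(d\epsilon^{-3}\delta^{-1})$ exact directional derivatives are necessary in this regime. Lemma 1 matches this, because $d$ partial derivatives determine a gradient. For $\Delta>G^2\delta/\epsilon$, the theorem applies with $\Delta$ replaced by $G^2\delta/\epsilon$.

### 4.2 General Compressors and Worker Memory

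A server can follow the worker's buffer with $s$ extra probes per round. This gives a trade-off between memory, message length and queries.

**Theorem 2** *Under Assumptions 2 and 3, let $b\ge1$ and $s\ge0$. Suppose that a $(b,s)$-method with $N$ queries finds a $(\delta,\epsilon)$-stationary point with probability at least $2/3$ for every $f$ satisfying Assumption 1. Then*

$$N=\Omega\left(\Big(1+\frac d{b+s}\Big)N_0\right).$$

**Remark 2** Let $K=\omega d$ and $s=O(K)$. The bound is $\Omega(\omega^{-1}N_0)$ for Rand-K and $\Omega(\omega^{-1}N_0/\log(e/\omega))$ for Top-K. To improve Theorem 4 of Anonymous (2026) for Rand-K by a large factor $R$, a method needs a buffer of $\Omega(RK)$ bits, even if the gradients are exact.

### 4.3 A Matching Sign-Based Method

Algorithm 1 takes signs in random directions and encodes the norm through random flips. Estimators of this kind are standard (Duchi et al., 2018). We include it to show that Theorem 2 is tight.

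---

**Algorithm 1** Memoryless sign encoder

**Require:** gradient $\mathbf g$ with $\|\mathbf g\|\le G$, message length $b$

1. The server draws independent standard Gaussian vectors $\mathbf a_1,\dots,\mathbf a_b\in\mathbb R^d$
2. The worker draws independent signs $\xi_1,\dots,\xi_b$ with mean $\|\mathbf g\|/G$
3. The worker sends $o_i=\xi_i\,\mathrm{sign}\langle\mathbf a_i,\mathbf g\rangle$ for $i\le b$, where $\mathrm{sign}(0)=1$
4. **Return:** $\hat{\mathbf g}=\frac{G\sqrt{\pi/2}}b\sum_io_i\mathbf a_i$

---

**Theorem 3** *Under Assumptions 1 and 2, let $\epsilon\le\min\{G,\Delta/\delta\}$. O2NC with Algorithm 1 is a $(b,0)$-method that finds a $(\delta,\epsilon)$-stationary point with probability at least $2/3$ in $O((1+d/b)N_0)$ queries.*

**Remark 3** Under Assumptions 1–3, the optimal query complexity for $s=O(b)$ is therefore $\Theta((1+d/b)N_0)$. For every $1\le b\le d$, the optimal total number of bits is $\Theta(dN_0)$.

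## 5 Extension to Distributed Optimization

Let $f=\frac1n\sum_{i=1}^nf^i$, where every $f^i$ is continuously differentiable and $G$-Lipschitz, and $f(\mathbf 0)-\inf f\le\Delta$. In each round, every worker makes one exact gradient query to its own function and acts as in Definition 3. The downlink is unrestricted.

**Theorem 4** *Under Assumptions 2 and 3, finding a $(\delta,\epsilon)$-stationary point of $f$ with probability at least $2/3$ requires $\Omega\big(\frac d{n(b+s)}N_0\big)$ rounds in the worst case. With $s=0$, $O\big((1+\frac d{nb})N_0\big)$ rounds suffice.*

**Remark 4** The bounds match when $nb\le d$ and $s=O(b)$. The lower bound also holds under bidirectional compression. For the upper bound, with shared randomness, the server only has to broadcast the $nb$ signs it receives.

## 6 Conclusion

In the regime of Assumption 3, methods that compress exact gradients without private memory, and see no function values, need $\Theta(d\epsilon^{-3}\delta^{-1})$ bits. Shortening the messages below $d$ bits raises the number of queries proportionally, whatever the encoder. Any further gain must come from function values or from a buffer much larger than a message.

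## A Additional Discussions on Related Work

Hiding random directions behind flat thresholds and normalized coordinates follows Carmon et al. (2020). The division into cheap keys and an expensive workspace, with a gate that reveals the next key, is due to Xia & Yuan (2026).

The waves in Lemma 5 are the simple laminates of the calculus of variations (Müller, 1999). Jordan et al. (2023) also exploit the absence of function values, against deterministic algorithms. Lemmas 6 and 7 adapt the Fisher information bounds of Barnes et al. (2020) to a mixture of bits and exact measurements. Passing to mutual information by a log-Sobolev inequality follows Aras et al. (2019).

Our contribution is the landscape of Lemma 3, which remains non-stationary after the noise is frozen into it, and the resulting lower bound for exact gradients.

## B Limitations and Future Work

First, the proof does not survive access to exact function values, so it does not settle the exact-value problem posed by Xia & Yuan (2026). Second, for $s\ge d$, Theorem 2 gives only the uncompressed rate. It therefore does not determine the power of a full error-feedback buffer. Third, the wavelength of the hard function depends on the algorithm, and we give no uniform bound on its smoothness. Finally, tightness is proved only under Assumption 3.

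## C Proof of Theorems

### C.1 Proof of Theorem 1

We use two standard facts about a uniform unit vector $\mathbf v\in\mathbb R^p$. For $\|\mathbf a\|\le1$ and $\alpha>0$ (Ball, 1997),

$$\Pr(|\langle\mathbf v,\mathbf a\rangle|\ge\alpha)\le2e^{-p\alpha^2/2}.\tag{2}$$

For $p\ge3$ and a smooth positive function $D$, the log-Sobolev inequality (Bakry et al., 2014) gives

$$\mathrm{Ent}(D):=\mathbb E[D\ln D]-\mathbb E[D]\ln\mathbb E[D]\le\frac{\mathbb E\big[D\,\|\nabla\ln D\|^2\big]}{2(p-1)}.\tag{3}$$

#### Step 1: The landscape

Write $\mathbf x=(\mathbf y,\mathbf z_1,\dots,\mathbf z_T)$, with workspace $\mathbf y\in\mathbb R^m$ and key blocks $\mathbf z_j\in\mathbb R^r$. Assume $T+1\le m/2$. Let $\mathbf v_0,\dots,\mathbf v_T$ be a uniformly random orthonormal family in $\mathbb R^m$. Independently, let the keys $\mathbf u_1,\dots,\mathbf u_T$ be independent uniform unit vectors in $\mathbb R^r$. Set

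$$\rho(\mathbf a)=\sqrt{1+\|\mathbf a\|^2},\qquad t_j=\frac{\langle\mathbf v_j,\mathbf y\rangle}{\rho(\mathbf y)},\qquad w_j=\frac{\langle\mathbf u_j,\mathbf z_j\rangle}{\rho(\mathbf z_j)}.$$

Then $\sum_jt_j^2<1$. The map $\mathbf a\mapsto\mathbf a/\rho(\mathbf a)$ is 1-Lipschitz and has bounded second derivative. With $\rho=\rho(\mathbf y)$,

$$\nabla t_j=\frac{\mathbf v_j-t_j\mathbf y/\rho}\rho,\qquad\|\nabla t_j\|\le\frac1\rho,\qquad\langle\nabla t_j,\mathbf y/\rho\rangle=\frac{t_j}{\rho^3}.\tag{4}$$

The same formulas hold for $w_j$ in its own block.

Fix a $C^\infty$ function $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0\le S'\le2$ everywhere and $S'\ge1$ on $[1/4,3/4]$. Put $S_{a,a'}(t)=S((t-a)/(a'-a))$ and

$$\phi=S_{0.8,\,0.82},\qquad\chi=S_{0.805,\,0.815},\qquad\Phi=S_{0.2,\,0.6},\qquad\Gamma=S_{0.3,\,0.5}.$$

Thus $\phi'\ge50$ on $[0.805,0.815]$ and $\Phi'\ge2.5$ on $[0.3,0.5]$. Everywhere, $\phi'\le100$, $\chi'\le200$, $\Phi'\le5$ and $\Gamma'\le10$.

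The workspace potential is

$$H(\mathbf y)=\rho(\mathbf y)\,h(\mathbf t),\qquad h(\mathbf t)=1-\frac14\sum_{j=1}^T\big(\phi(t_{j-1})+\chi(t_{j-1})\,t_j\big).$$

Since $2\cdot0.8^2>1$, at most one summand is nonzero near any point. Hence $h\ge1/2$, and $h$ and its first two derivatives are bounded by absolute constants. By (4),

$$\nabla H=\sum_j(\partial_jh)\,\mathbf v_j+\big(h-\langle\mathbf t,\nabla h\rangle\big)\,\mathbf y/\rho.\tag{5}$$

Let $C_0$ be an absolute constant that bounds both $\|\nabla H\|$ and $|h-\langle\mathbf t,\nabla h\rangle|$. Set $M=(6C_0+6)^{3/2}\ge3$ and $\alpha=1/(200M)$. For $1\le k\le T$, define a gate and a weight by

$$\gamma_k(\mathbf t)=S\Big(\sum_{j=k}^TS_{\alpha^2,\,4\alpha^2}(t_j^2)\Big),\qquad\theta_k(\mathbf w)=(1-\Gamma(w_k))\prod_{j<k}\Gamma(w_j).$$

The gate equals $0$ if $\max_{j\ge k}|t_j|\le\alpha$, and equals $1$ if this maximum is at least $2\alpha$. At most $\alpha^{-2}$ of its summands are nonzero near any point, so its first two derivatives are bounded by absolute constants. The weights select the first key that has not been set.

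Choose absolute constants $\kappa\in(0,1]$ and then $\lambda\in(0,1/8]$ so that

$$\kappa\|\nabla\gamma_k\|\le\tfrac1{16}\ \text{ everywhere},\qquad\lambda\rho_1\le\tfrac34\kappa,\quad\text{where }\rho_1=8(M/\lambda)^{1/3}.\tag{6}$$

The landscape is

$$F=H+\sum_{k=1}^T\theta_k\psi_k+\sum_{j=1}^T\big(\lambda\rho(\mathbf z_j)-20M\,\Phi(w_j)\big),\qquad\psi_k=-Mt_{k-1}-\kappa\gamma_k(\mathbf t)\,w_k.$$

Noise will be placed on the open set

$$\mathcal N=\bigcup_{j=1}^T\{t_{j-1}>0.805,\ w_j<0.3\}.$$

**Lemma 2** *There is an absolute constant $L\ge1$ such that $F(\mathbf 0)-\inf F\le LT$, $\|\nabla F\|\le L\sqrt T$ and $\|\nabla^2F\|\le L$.*

*Proof.* We have $F(\mathbf 0)=1+\lambda T$, $|\psi_k|\le M+1$ and $\sum_k\theta_k\le1$, which gives the first claim. By (5), $\nabla H$ is bounded and Lipschitz. The last sum in $F$ is separable, and each summand has bounded gradient and Hessian.

It remains to bound the first two derivatives of $\sum_k\theta_k\psi_k$ as a function of $(\mathbf t,\mathbf w)$, since the chain rule then gives the same for $\mathbf x$. Each $\psi_k$ is bounded together with its first two derivatives. So it suffices to bound $\sum_k|\partial_{\mathbf e}\theta_k|$ and $\sum_k|\partial^2_{\mathbf e}\theta_k|$ for unit vectors $\mathbf e$.

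Write $\Gamma_i=\Gamma(w_i)$ and $\Gamma_i'=\Gamma'(w_i)$. Let $q_i=\prod_{l<i}\Gamma_l$ and, for $i<j$, let $q_{ij}=\prod_{l<j,\,l\ne i}\Gamma_l$. The weights are multilinear in the $\Gamma_i$, and

$$\sum_k\Big|\frac{\partial\theta_k}{\partial\Gamma_i}\Big|\le2q_i,\qquad\sum_k\Big|\frac{\partial^2\theta_k}{\partial\Gamma_i\,\partial\Gamma_j}\Big|\le2q_{ij}.\tag{7}$$

Since $1-\Gamma\ge0$, Taylor's theorem gives $(\Gamma')^2\le C_1(1-\Gamma)$ with $C_1=2\sup|\Gamma''|$. Therefore

$$\sum_i(\Gamma_i'q_i)^2\le C_1\sum_i(1-\Gamma_i)q_i\le C_1,$$

$$\sum_{i<j}(\Gamma_i'\Gamma_j'q_{ij})^2\le C_1^2\sum_{i<j}(1-\Gamma_i)(1-\Gamma_j)q_{ij}\le C_1^2.$$

For the final inequalities, consider independent trials with success probabilities $\Gamma_i$. The summands are the probabilities that the first failure is at $i$, and that the first two failures are at $i$ and $j$.

Cauchy–Schwarz now bounds all terms involving $\Gamma'$. The remaining terms contribute at most $2\sum_i|\Gamma''(w_i)|e_i^2\le C_1$. ∎

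Call a unit vector *protected* if it is some $\pm\mathbf v_j$ in the workspace, or if it is supported on the key blocks. Put $c_0=\lambda/2\le1/16$.

**Lemma 3** *If $\min_jw_j<0.3$ at $\mathbf x$, then $\langle\nabla F(\mathbf x),\mathbf e\rangle\ge c_0$ for some unit vector $\mathbf e$. If $\mathbf x\in\mathcal N$, then $\mathbf e$ can be chosen protected.*

*Proof.* We begin with an observation about one key block. Its gradient has the form

$$\nabla_{\mathbf z_j}F=\lambda\mathbf z_j/\rho_j-A_j\nabla w_j,\qquad A_j=20M\,\Phi'(w_j)-\partial_{w_j}\sum_k\theta_k\psi_k,$$

where, in this observation only, $\rho_j$ abbreviates $\rho(\mathbf z_j)$ and we write $\bar\rho=8(M/\lambda)^{1/3}$ for the constant in (6). Suppose that

$$w_j\le1/2\quad\text{and}\quad\kappa\le A_j\le128M.\tag{8}$$

If $\rho_j\ge\bar\rho$, then by (4) the inner product of this gradient with $\mathbf z_j/\rho_j$ is

$$\lambda(1-\rho_j^{-2})-A_jw_j\rho_j^{-3}\ge\tfrac34\lambda-\tfrac14\lambda=c_0.$$

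If $\rho_j<\bar\rho$, its inner product with $\mathbf u_j$ is $\lambda w_j-A_j(1-w_j^2)/\rho_j$. This is at most $-c_0$, directly when $w_j<-1/2$ and by (6) when $|w_j|\le1/2$. So (8) always provides a protected direction.

*Case 1: some $w_j\in[0.3,0.5]$.* By (7), $|\partial_{w_j}\sum_k\theta_k\psi_k|\le20(M+1)+1\le27M$. Hence $23M\le A_j\le127M$, and (8) holds.

In the remaining cases no $w_j$ lies in $[0.3,0.5]$. Let $k$ be the first index with $w_k<0.3$. Near $\mathbf x$, we have $\theta_k=1$ and all other weights vanish.

*Case 2: $\max_{j\ge k}|t_j|\ge2\alpha$.* Here $\gamma_k=1$ and $A_k=20M\Phi'(w_k)+\kappa$, so (8) holds for $j=k$.

Now assume $\max_{j\ge k}|t_j|<2\alpha$. Write $t=t_{k-1}$, $\rho=\rho(\mathbf y)$ and $E=H-Mt$. By (6), $\|\nabla_{\mathbf y}F-\nabla E\|\le1/16$. It thus suffices to find a suitable direction in which $E$ has slope at least $1/8$ in absolute value.

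*Case 3: $t\ge0.805$.* Near $\mathbf x$,

$$E=\rho-\tfrac14\rho\,\phi(t)-\tfrac14\chi(t)\langle\mathbf v_k,\mathbf y\rangle-Mt.$$

If $t\le0.815$, then $1-t^2\ge1/3$ and $\phi'(t)+\chi'(t)t_k\ge48$. Hence

$$\langle\nabla E,\mathbf v_{k-1}\rangle=t\Big(1-\frac{\phi(t)}4\Big)-(1-t^2)\Big(\frac{\phi'(t)+\chi'(t)t_k}4+\frac M\rho\Big)\le-3.$$

If $t>0.815$, then $\chi=1$ nearby, and

$$\langle\nabla E,\mathbf v_k\rangle=-\frac14+t_k\Big(1-\frac{\phi(t)}4+\frac{t\phi'(t)}4+\frac{Mt}\rho\Big)\le-\frac14+2\alpha(26+M)\le-\frac18.$$

Both directions are protected.

*Case 4: $t<0.805$.* Here $\mathbf x\notin\mathcal N$, because $w_j>0.5$ for $j<k$ and $t_{j-1}<0.805$ for $j\ge k$. Any direction may therefore be used.

- If $\rho\ge2M^{1/3}$, then (4) and (5) give $\langle\nabla E,\mathbf y/\rho\rangle\ge\frac12-C_0\rho^{-2}-M\rho^{-3}\ge\frac13$.
- If $\rho<2M^{1/3}$ and $|t|\le0.805$, then $\langle\nabla E,\mathbf v_{k-1}\rangle\le C_0-M(1-t^2)/\rho\le C_0-M^{2/3}/6=-1$.
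- If $t<-0.805$, then $h=1$ nearby, so $\langle\nabla E,\mathbf v_{k-1}\rangle\le t<-0.8$. ∎

Next we record what the gradient reveals before $\mathbf v_k$ is found. Let

$$\mathcal U_k=\{|t_j|<\alpha\text{ and }w_j<0.2\text{ for all }j\ge k\}.$$

Obtain $F_k^0$ and $\mathcal N_k$ from $F$ and $\mathcal N$ by replacing $\mathbf v_j$ and $\mathbf u_j$ with $\mathbf 0$ for all $j\ge k$. Put

$$F_k=F_k^0-\tfrac14\chi(t_{k-1})\langle\mathbf v_k,\mathbf y\rangle.$$

**Lemma 4** *On the open set $\mathcal U_k$, $F=F_k$ and $\mathcal N$ agrees with $\mathcal N_k$. At every point,*

$$\nabla F_k(\mathbf x)=\nabla F_k^0(\mathbf x)+(B_k(\mathbf x)\mathbf v_k,\mathbf 0),$$

*where the matrix $B_k(\mathbf x)$ depends only on $\mathbf x$ and $\mathbf v_{k-1}$, has norm at most $51$, and vanishes outside $\mathcal N_k$.*

*Proof.* On $\mathcal U_k$, the quantities $\phi(t_j)$, $\chi(t_j)$, $S_{\alpha^2,4\alpha^2}(t_j^2)$, $\gamma_j$, $\Phi(w_j)$ and $\Gamma(w_j)$ vanish for all $j\ge k$. They also vanish after the replacement. So the only term of $F$ that changes is $-\frac14\rho(\mathbf y)\chi(t_{k-1})t_k$. The inequalities defining $\mathcal N$ keep their truth values.

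Differentiating gives $B_k=-\frac14\big(\chi(t_{k-1})I+\chi'(t_{k-1})\nabla t_{k-1}\,\mathbf y^\top\big)$. By (4), its norm is at most $201/4$. It vanishes unless $t_{k-1}>0.805$, and such points lie in $\mathcal N_k$. ∎

#### Step 2: Freezing the noise

Fix $\sigma>0$. When a point $\mathbf x$ is first probed, the *noisy oracle* assigns it the vector

$$\nabla F(\mathbf x)+\mathbf 1_{\mathcal N}(\mathbf x)\,(\sigma Z,\mathbf 0),$$

where $Z$ is a fresh standard Gaussian in $\mathbb R^m$. All probes at $\mathbf x$, including later ones, are answered from this vector. Define the symmetric convex set

$$\mathcal K=\{(\mathbf g,\mathbf 0):\ \|\mathbf g\|\le2\sigma\sqrt m,\ \ |\langle\mathbf g,\mathbf v_j\rangle|\le c_0/8\text{ for all }j\}.$$

Gaussian tail bounds give

$$p_{\mathcal K}:=\Pr\big((\sigma Z,\mathbf 0)\notin\mathcal K\big)\le e^{-m/2}+2(T+1)e^{-c_0^2/(128\sigma^2)}.\tag{9}$$

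**Lemma 5** *Fix $\zeta\in(0,1)$ and an algorithm that makes at most $P$ probes. There is a random $C^\infty$ function $W$, drawn jointly with the hidden vectors and independently of the algorithm's randomness, with two properties.*

1. *Always, $|W|\le\zeta$, $\nabla W=\mathbf 0$ outside $\mathcal N$, and $\mathrm{dist}(\nabla W(\mathbf x),\mathcal K)\le\zeta$ for all $\mathbf x$.*
2. *The runs on the exact gradients of $F+W$ and on the noisy oracle can be coupled, with the same hidden vectors, so that they differ with probability at most $\zeta+Pp_{\mathcal K}$.*

*Proof.* In the noisy run, consider the distances between distinct probed points, and the distances from probed points in $\mathcal N$ to the complement of $\mathcal N$. There are finitely many, and all are positive. Choose a number $\eta>0$ such that they all exceed $\eta$ with probability at least $1-\zeta/2$.

Tile the space with cubes of diameter $\eta$, using a uniformly random shift. Give each cube $Q$ a translate $\mathrm{cut}_Q$ of one smooth function with values in $[0,1]$. This function is supported in the interior of $Q$ and equals $1$ on an open *core* of relative volume at least $1-\zeta/(4P)$. Fix a smooth 1-periodic function $\tau$ with $|\tau|,|\tau'|\le1$, such that $|\tau'|=1$ on at least a $1-\zeta/(4P)$ fraction of a period.

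Independently for each cube, draw a standard Gaussian $Z_Q$ and a uniform phase $\vartheta_Q\in[0,1]$. Let $\boldsymbol\xi_Q=(\sigma Z_Q,\mathbf 0)$ if this vector lies in $\mathcal K$, and let $\boldsymbol\xi_Q=\mathbf 0$ otherwise. Set

$$W(\mathbf x)=\sum_{Q\subset\mathcal N}\nu\,\mathrm{cut}_Q(\mathbf x)\,\tau\big(\langle\boldsymbol\xi_Q,\mathbf x\rangle/\nu+\vartheta_Q\big).$$

On a cube $Q\subset\mathcal N$, we have $\nabla W=\mathrm{cut}_Q\,\tau'\,\boldsymbol\xi_Q+\nu\tau\nabla\mathrm{cut}_Q$. The first term belongs to $\mathcal K$, so property 1 holds for a sufficiently small fixed $\nu>0$.

For property 2, condition on the hidden vectors and the shift, and run both processes with the same internal randomness. Their vectors agree at points outside $\mathcal N$.

Suppose that a new point $\mathbf x\in\mathcal N$ lies in a cube $Q$ not visited before. The argument of $\tau$ at $\mathbf x$ is uniform modulo one and independent of $Z_Q$. Let the noisy oracle use $Z=\mathrm{sign}(\tau')Z_Q$, which is a fresh standard Gaussian. If the cube has been visited, or the runs have already diverged, let it use an independent Gaussian. The noisy run then has the correct law for every shift, so it is independent of the shift.

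The two vectors at $\mathbf x$ agree if $Q$ is new, $Q\subset\mathcal N$, $\mathbf x$ lies in the core, $|\tau'|=1$, and $(\sigma Z_Q,\mathbf 0)\in\mathcal K$. Over the whole run, the first two conditions fail with probability at most $\zeta/2$. The next two fail with probability at most $\zeta/4$ each, and the last with probability at most $Pp_{\mathcal K}$. ∎

Take $\zeta=c_0/8$ and $\delta_0=c_0/(8L)$. We claim that, for every realization of $W$,

$$w_T(\mathbf x)<0.3\quad\Longrightarrow\quad\|\nabla(F+W)(\mathbf x)\|_{\delta_0}\ge c_0/2.\tag{10}$$

If $\mathbb B(\mathbf x,\delta_0)$ meets $\mathcal N$, apply Lemma 3 at a point of the intersection to obtain a protected $\mathbf e$. Then $|\langle\nabla W,\mathbf e\rangle|\le c_0/4$ everywhere. Otherwise $\nabla W$ vanishes on the ball, and we apply Lemma 3 at $\mathbf x$. In both cases, throughout the ball,

$$\langle\nabla(F+W),\mathbf e\rangle\ge c_0-2L\delta_0-c_0/4=c_0/2.$$

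Convex combinations preserve this inequality, which proves (10).

#### Step 3: The information in a probe

**Lemma 6** *Let $\Pi$ be the answers to at most $\ell$ probes of a standard Gaussian vector $Z$, chosen by a deterministic adaptive rule. Then $\mathbb E\|\mathbb E[Z\mid\Pi]\|^2\le6\ell$.*

*Proof.* For $\beta\in\{0,1\}^\ell$, run the rule while answering linear probes truthfully and answering a bit probe in position $i$ with $\beta_i$. Let $\mathcal L_\beta$ be the $\sigma$-field of this run, and let $R_\beta$ project onto the span of its linear probes.

Orthonormalizing these probes in order shows that $\|R_\beta Z\|^2$ is stochastically dominated by a chi-squared variable with $\ell$ degrees of freedom. It also shows that, given $\mathcal L_\beta$, the vector $Z-R_\beta Z$ is standard Gaussian on the orthogonal complement.

Let $\beta^*$ be the string of true bit answers, with zeros in the other positions. Put $q_\beta=\Pr(\beta^*=\beta\mid\mathcal L_\beta)$. On the event $\{\beta^*=\beta\}$, conditioning on $\Pi$ means conditioning on $\mathcal L_\beta$ and on this event.

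Conditioning a standard Gaussian on an event of probability $q$ moves its mean by at most $\sqrt{2\ln(1/q)}$. Indeed, if the conditional mean is $\boldsymbol\mu$, Jensen's inequality for $e^{\langle\boldsymbol\mu,\cdot\rangle}$ gives $e^{\|\boldsymbol\mu\|^2}\le e^{\|\boldsymbol\mu\|^2/2}/q$. Hence

$$\|\mathbb E[Z\mid\Pi]\|^2\le\max_\beta\|R_\beta Z\|^2+2\ln(1/q_{\beta^*}).$$

We have $\mathbb Ee^{\|R_\beta Z\|^2/4}\le2^{\ell/2}$ and $\mathbb E[1/q_{\beta^*}]\le2^\ell$. By Jensen's inequality, the right side has expectation at most $4\ln(2^{3\ell/2})+2\ell\ln2\le6\ell$. ∎

**Lemma 7** *Let $\mathbf v$ be uniform on the unit sphere of a subspace of $\mathbb R^m$ of dimension at least $m/2+1\ge3$. A deterministic algorithm may at any time open a new sample $Y_i=B_i\mathbf v+\sigma Z_i$. Here $Z_i$ is a fresh standard Gaussian, and $B_i$ is chosen from past answers subject to $\|B_i\|\le a$. The algorithm makes at most $\ell$ probes, each of a single opened sample. Then its answers $\Pi$ satisfy*

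$$I(\mathbf v;\Pi)\le\frac{6a^2\ell}{m\sigma^2}.$$

*Proof.* We may assume that there are exactly $\ell$ probes and that each sample is opened when first probed. Number the samples in that order, and set $B_i=0$ for unused $i\le\ell$.

Let $\mathbb E_{\mathbf v}$ denote expectation for fixed $\mathbf v$. Relative to $\mathbf v=\mathbf 0$, the law of $\Pi$ has density

$$D_{\mathbf v}=\mathbb E_{\mathbf 0}\Big[\exp\Big(\sigma^{-2}\sum_i\big(\langle B_i\mathbf v,Y_i\rangle-\tfrac12\|B_i\mathbf v\|^2\big)\Big)\,\Big|\,\Pi\Big].$$

Gaussian exponential moments justify differentiating under the conditional expectation. This gives

$$\nabla_{\mathbf v}\ln D_{\mathbf v}=\sigma^{-1}\sum_iB_i^\top\,\mathbb E_{\mathbf v}[Z_i\mid\Pi].\tag{11}$$

Fix $\mathbf v$, and let $\boldsymbol\mu_{i,p}$ be the conditional mean of $Z_i$ after $p$ answers. Each answer involves only one sample. By induction, the $Z_i$ therefore remain conditionally independent, and answer $p$ changes only the mean of the probed sample $i_p$.

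Both $i_p$ and $B_{i_p}$ are determined before that answer. So the vectors $B_{i_p}^\top(\boldsymbol\mu_{i_p,p}-\boldsymbol\mu_{i_p,p-1})$ are martingale differences, and they add up to the sum in (11). Using orthogonality of martingale differences twice,

$$\sigma^2\,\mathbb E_{\mathbf v}\|\nabla\ln D_{\mathbf v}\|^2\le a^2\sum_p\mathbb E_{\mathbf v}\|\boldsymbol\mu_{i_p,p}-\boldsymbol\mu_{i_p,p-1}\|^2=a^2\,\mathbb E_{\mathbf v}\sum_i\|\boldsymbol\mu_{i,\ell}\|^2.$$

For fixed $\mathbf v$, every probe is equivalent to a probe of $(Z_1,\dots,Z_\ell)$. Lemma 6 thus bounds the right side by $6a^2\ell$.

Finally, $I(\mathbf v;\Pi)=\mathbb E_{\mathbf 0}\,\mathrm{Ent}(D_{\mathbf v})$, with the entropy taken over $\mathbf v$. Inequality (3) completes the proof. ∎

#### Step 4: Adding the stages

Let $\epsilon_0=c_0/4$ and $\Lambda=\epsilon_0G/\epsilon$. For a sufficiently small absolute constant $c_1$, set

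$$T=\Big\lfloor\frac{c_1\Delta}{\delta\epsilon}\Big\rfloor,\quad r=\Big\lfloor\frac d{2T}\Big\rfloor,\quad m=d-Tr,\quad\sigma=\frac\Lambda{4\sqrt m},\quad\ell=\Big\lfloor\frac{\alpha^2m^2\sigma^2}{1000\cdot51^2}\Big\rfloor.$$

The constant $C$ in Assumption 3 is chosen last. That assumption gives $1\le T\le c_1G^2/\epsilon^2$, $T+1\le m/2$, $m\ge d/2$ and $\ell T=\Omega(dN_0)$.

Each of $m$, $r$ and $\sigma^{-2}$ is at least a constant multiple of $d\epsilon^2/G^2$. By increasing $C$, we can make this quantity exceed any prescribed multiple of $\ln d$. Since $\ell T\le d^3$, we may therefore assume

$$(\ell T+1)\Big(p_{\mathcal K}+2Te^{-m\alpha^2/4}+2Te^{-r/50}\Big)\le\frac1{20},\tag{12}$$

$$2(\ell+1)\le e^{m\alpha^2/8},\qquad m\alpha^2\ge200.\tag{13}$$

The hard function is

$$f(\mathbf x)=\frac{\epsilon\delta}{\epsilon_0\delta_0}\,(F+W)\Big(\frac{\delta_0\mathbf x}\delta\Big).$$

By Lemmas 2 and 5, for small $c_1$,

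$$\|\nabla f\|\le\frac\epsilon{\epsilon_0}\Big(L\sqrt T+\frac\Lambda2+1\Big)\le G,\qquad f(\mathbf 0)-\inf f\le\frac{\epsilon\delta}{\epsilon_0\delta_0}(LT+2)\le\Delta.$$

Probes of $f$ are equivalent to probes of $F+W$, so we work in the units of $F$. Fix an algorithm with $P\le\ell T/2$ probes, and take $W$ from Lemma 5. By (10), an output with $w_T<0.3$ corresponds to a point where $\|\nabla f\|_\delta\ge2\epsilon$.

We compare the noisy run with a *staged run*, which has a counter $k$ that starts at $1$. When a new point $\mathbf x$ is submitted, including the final output, it proceeds as follows.

1. If $|t_k(\mathbf x)|\ge\alpha$, increase $k$ by one. Stop if $k=T+1$.
2. Assign to $\mathbf x$ the vector $\nabla F_k(\mathbf x)+\mathbf 1_{\mathcal N_k}(\mathbf x)(\sigma Z,\mathbf 0)$, with a fresh $Z$.

Old points keep their vectors. Through stage $k$, this run uses only $\mathbf v_0,\dots,\mathbf v_k$ and $\mathbf u_1,\dots,\mathbf u_{k-1}$.

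*Guessing is unlikely.* Call a new point *lucky* if it lies outside $\mathcal U_k$ after the counter update. By Lemma 4, the staged and noisy runs agree until a lucky point appears or the counter reaches $T+1$.

A lucky point has $|t_j|\ge\alpha$ or $w_j\ge0.2$ for a hidden vector that the run has not yet used. Given the past, an unused $\mathbf v_j$ is uniform on the sphere of a subspace of dimension at least $m/2$, and an unused $\mathbf u_j$ is uniform on the sphere of $\mathbb R^r$. By (2), a lucky point appears with probability at most

$$(P+1)\,T\,\big(2e^{-m\alpha^2/4}+2e^{-r/50}\big).$$

*Stages are long.* Call a stage *short* if it ends after at most $\ell$ probes have been answered in it. Condition on the start of stage $k$, the algorithm's randomness, $\mathbf v_0,\dots,\mathbf v_{k-1}$, all keys, and all vectors assigned so far. Then $\mathbf v_k$ is uniform on the sphere of the orthogonal complement of its predecessors.

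Imagine answering the next $\ell$ probes without changing the counter. By Lemma 4, this is the experiment of Lemma 7 with $a=51$, up to known shifts and answers that do not depend on $\mathbf v_k$. Its answers satisfy $I(\mathbf v_k;\Pi)\le0.006\,m\alpha^2$.

If the stage is short, then one of at most $\ell+1$ points determined by $\Pi$ has $|t_k|\ge\alpha$. If $\mathbf v_k$ and $\Pi$ were independent, (2) and (13) would bound the probability of this event by $e^{-m\alpha^2/8}$. Data processing for relative entropy, applied to the indicator of the event, gives

$$\Pr(\text{stage }k\text{ is short})\le\frac{I(\mathbf v_k;\Pi)+\ln2}{m\alpha^2/8}\le\frac1{10}.$$

To finish all $T$ stages within $\ell T/2$ probes, at least $T/2$ of them must be short. By Markov's inequality, this has probability at most $1/5$.

*Conclusion.* Suppose that the counter stays at most $T$, no point is lucky, and the coupling of Lemma 5 succeeds. Then the output lies in some $\mathcal U_k$ and has $w_T<0.2$, so it is not stationary.

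By (12), the success probability averaged over $f$ is at most $1/5+1/20+\zeta<1/3$. Every realization of $f$ satisfies Assumption 1, so one of them has the stated property. Since $\ell T/2=\Omega(dN_0)$, Theorem 1 follows. ∎

### C.2 Proof of Theorem 2

We simulate the method by a probing algorithm that keeps a copy of the buffer. In each round, $b$ probes determine the message and $s$ bit probes determine the new buffer. Alternatively, $d$ linear probes determine the whole gradient, and hence both. Theorem 1 gives $N\min\{b+s,d\}>c\,dN_0$. ∎

### C.3 Proof of Theorem 3

For $\mathbf g\ne\mathbf 0$, rotation invariance gives $\mathbb E[\mathrm{sign}\langle\mathbf a_i,\mathbf g\rangle\,\mathbf a_i]=\sqrt{2/\pi}\,\mathbf g/\|\mathbf g\|$. For $\mathbf g=\mathbf 0$, the signs $\xi_i$ have mean zero. In both cases $\mathbb E\hat{\mathbf g}=\mathbf g$.

By independence, $\mathbb E\|\hat{\mathbf g}-\mathbf g\|^2\le\pi dG^2/(2b)$. Apply Lemma 1 with $\hat G^2=G^2(1+\pi d/(2b))$. Since $\epsilon\le\min\{G,\Delta/\delta\}$, a budget of $O((1+d/b)N_0)$ queries gives $\mathbb E\|\nabla f(\bar{\mathbf x})\|_\delta\le\epsilon/3$. Markov's inequality completes the proof. ∎

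### C.4 Proof of Theorem 4

For the lower bound, give every worker the same function. As in Appendix C.2, one round can be simulated with $n(b+s)$ probes, and Theorem 1 applies.

For the upper bound, all workers query the same point and run Algorithm 1 independently. The average of their estimates is unbiased for $\nabla f$ and has second moment at most $G^2(1+\pi d/(2nb))$. The argument of Appendix C.3 gives the claim. ∎
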